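# A SHORT PROOF OF PATH-NORM GENERALIZATION BOUNDS FOR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper bounds the Rademacher complexity of feed-forward networks, residual networks, Neural ODEs and Transformers by coordinate-wise comparison systems. We give a short common proof based on the triangle inequality and one exchange argument. First, the feed-forward and residual bounds take one line each. Second, the Neural ODE bound follows from the integral equation, with no time discretization, no error estimate and no Lipschitz assumption on the weights as functions of time. Finally, one derivative estimate handles a whole softmax average. It gives the Transformer bound with its original constants when the values of all tokens share a common bound. Without that condition the printed bound can fail, and we give a counterexample and a valid replacement.

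## 1 INTRODUCTION

Norm-based generalization theory measures a network by the size of its weights rather than their number. Anonymous (2027), cited below as [A], does this one coordinate at a time. Each weight has its own bound, and these bounds define a deterministic system whose output dominates the Rademacher complexity. The result is stated for feed-forward networks, residual networks, Neural ODEs and Transformers in Theorems 2, 3, 6 and 8 of [A]. We treat all four.

Most of the work in [A] goes into the last two. A flow is approximated by residual networks, uniformly over the hypothesis class, and complexities are carried through the limit. Attention is split into softmax coordinates and matrix products, which are estimated separately.

Both steps can be avoided. Absolute Rademacher complexity is a seminorm on parametrized families, so it passes under an integral as it passes under a sum. Also, the usual proof of contraction applies to a softmax average as a whole.

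Our contributions are the following:

- **A Common Elementary Proof:** All four bounds come from one contraction lemma, which we prove. Beyond elementary calculus and probability, we use only the convergence of Picard iteration. No result of [A] is assumed.
- **Neural ODEs Without Discretization:** We prove [A, Theorem 6] with the same constants, for arbitrary continuous weights.
- **Attention in One Estimate:** We prove [A, Theorem 8] as printed when the value bounds do not depend on the token. The unrestricted statement is false (Proposition 1), and Theorem 4 gives a corrected bound under its hypotheses.

## 2 RELATED WORK

**Generalization bound for neural networks**

| Result in [A] | Ingredients in [A] | Ingredients here |
|---|---|---|
| Theorems 2, 3 | Two sets of sum, scaling and contraction lemmas | One seminorm and scalar contraction |
| Theorem 6 | Residual bound, two Grönwall estimates, truncation errors, Euler convergence for two systems, two limit results for complexities | The same, with Picard iteration |
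| Theorem 8 | Euclidean vector contraction with the sharp Khintchine constant, polarization, softmax gradient bound, matrix lemmas | The contraction lemma, applied twice |

*Table 1: What each proof uses.*

Removing one layer at a time by contraction is classical (Bartlett & Mendelson, 2002; Neyshabur et al., 2015), and Section 4 is a compact arrangement of that method. E et al. (2020) treat residual networks with a weighted path norm, and Li et al. (2020) allow general activations.

**Generalization bound for Neural ODE**

E et al. (2022) already measure flows by a linear comparison equation. Marion (2023) uses covering numbers. Huang et al. (2026), like [A], pass to the limit from discrete networks under a uniform regularity assumption in time. Two works are closer to our method.

- Vialard et al. (2020, Appendix B.4) bound the complexity of a flow by a time integral of complexities of vector fields. We use the same exchange of supremum and integral.
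- Hanson & Raginsky (2024) iterate the integral equation into a Chen–Fliess series. That expansion differentiates the vector fields, whereas Picard iteration applies directly to ReLU.

**Generalization bound for transformer**

Edelman et al. (2022) and Trauger & Tewari (2024) use covering numbers, while [A] uses the vector contraction inequality of Maurer (2016). Our Lemma 1 is Maurer's argument, which extends that of Meir & Zhang (2003), with the Khintchine step left out. Zatarain-Vera (2019) adapts the same argument to other norms. The new ingredient here is Lemma 3(b).

## 3 PATH-NORM BASED RADEMACHER COMPLEXITY

### 3.1 PRELIMINARIES

Fix a sample $x_1,\dots,x_m$ and a nonempty parameter set $\Theta$. A *family* $f=(f_\theta)_{\theta\in\Theta}$ consists of real functions that are uniformly bounded on the sample. For independent uniform signs $\varepsilon_i$, put

$$L_\varepsilon\psi=\frac1m\sum_{i=1}^m\varepsilon_i\psi(x_i),\qquad \mathrm{Rad}(f)=\mathbb E\sup_\theta L_\varepsilon f_\theta,\qquad \|f\|=\mathbb E\sup_\theta|L_\varepsilon f_\theta|.$$

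Thus $\|f\|$ is the quantity $\mathrm{Rad}^{abs}$ of [A], and $\mathrm{Rad}(f)\le\|f\|$. Families are added and multiplied at the same $\theta$, so parameters may be shared or jointly constrained. We usually omit $\theta$. For vectors and matrices, $|\cdot|$, $\|\cdot\|$ and $\le$ all act **entrywise**.

### 3.2 PATH NORM

The path norm is computed by running a network on the all-ones input, with absolute values of its parameters and without activations. The corresponding rules for complexities are

$$\|f+h\|\le\|f\|+\|h\|,\qquad \|Wf+b\|\le A\|f\|+\frac{B}{\sqrt m}\quad\text{if } |W|\le A,\ |b|\le B. \tag{1}$$

The first is the triangle inequality. For the second, use $|L_\varepsilon(Wf+b)|\le A|L_\varepsilon f|+B|L_\varepsilon 1|$ and note that a single function $\psi$ satisfies

$$\|\psi\|\le\big(\mathbb E|L_\varepsilon\psi|^2\big)^{1/2}\le\max_i|\psi(x_i)|/\sqrt m.$$

In the same way $\|fW\|\le\|f\|A$. The input satisfies $\|x\|\le R/\sqrt m$, where $R=\max_i|x_i|$ entrywise.

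### 3.3 LEMMA

For $z\in\mathbb R^r$ and independent uniform signs $\eta_j$, let $N(z)=\mathbb E\big|\sum_j\eta_jz_j\big|$. In particular, $N(a)=|a|$ and $N(a,b)=\max(|a|,|b|)$.

**Lemma 1 (Contraction).** *Let $D\subseteq\mathbb R^r$ and $c_1,\dots,c_r\ge0$. Suppose that $\phi:D\to\mathbb R$ satisfies*

$$|\phi(u)-\phi(u')|\le N\big(c_1(u_1-u_1'),\dots,c_r(u_r-u_r')\big)\qquad(u,u'\in D).$$

*Then $\mathrm{Rad}(\phi(f))\le\sum_jc_j\,\mathrm{Rad}(f_j)$ for every $D$-valued family $f$.*

Throughout, the activation $g$ is 1-Lipschitz with $g(0)=0$. We take $\kappa=2$ in general. For ReLU we may take $\kappa=3/2$.

**Lemma 2.** *Every family satisfies $\|g(f)\|\le\kappa\|f\|$.*

The constant $2$ is due to Ledoux & Talagrand (1991). The decomposition that gives $3/2$ is taken from [A]. Both lemmas and all later results are proved in Appendix A.

## 4 ANALYSIS ON FEED FORWARD NEURAL NETWORKS

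Write the network in terms of its pre-activations:

$$h_0=W_0x+b_0,\qquad h_k=W_kg(h_{k-1})+b_k\quad(1\le k\le d).$$

The output $h_d$ is scalar.

**Theorem 1.** *Suppose that $|W_k|\le A_k/\kappa$ and $|b_k|\le B_k$, and put $F_k(z)=A_kz+B_k/\sqrt m$. Then*

$$\mathrm{Rad}(h_d)\le\|h_d\|\le F_d\circ\cdots\circ F_0\big(R/\sqrt m\big).$$

This contains Theorem 2 and Remark 1 of [A], and it also bounds the absolute complexity. Tracking pre-activations lets each weight matrix absorb the factor $\kappa$ before the bias is added.

### 4.1 RESIDUAL NEURAL NETWORKS

For fixed skip matrices $P_k$, let $y_0=x$ and $y_{k+1}=P_ky_k+g(W_ky_k+b_k)$.

**Theorem 2.** *If $|W_k|\le A_k/\kappa$ and $|b_k|\le B_k/\kappa$, then $\|y_k\|\le z_k$, where*

$$z_0=\|x\|,\qquad z_{k+1}=(|P_k|+A_k)z_k+B_k/\sqrt m.$$

Taking $P_k=I$ for $k<d$ and $P_d=e_j^T$ gives [A, Theorem 3]. That statement misprints $I+A_0$ as $A_0$. Its proof includes the identity, and the network with all parameters zero shows that it is needed.

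## 5 ANALYSIS ON NEURAL ODE

Let $A(t)$ and $B(t)$ be continuous and nonnegative on $[0,1]$. Consider the flows

$$y'(t)=g\big(W(t)y(t)+b(t)\big),\qquad y(0)=x.$$

**Theorem 3.** *Let $(W,b)$ range over any nonempty set of continuous functions with $|W(t)|\le A(t)/\kappa$ and $|b(t)|\le B(t)/\kappa$. For every fixed vector $w$,*

$$\|w^Ty(1)\|\le|w|^TZ(1),\qquad\text{where}\quad Z'=AZ+\frac{B}{\sqrt m},\quad Z(0)=\|x\|.$$

For ReLU and $\kappa=3/2$, this is [A, Theorem 6] without its assumption that $W$ and $b$ have uniformly bounded Lipschitz constants.

The idea is that each Picard iterate of $Z$ bounds the complexity of the corresponding iterate of $y$. An upper bound on a supremum survives pointwise limits, so no uniform approximation of the class is needed.

## 6 ANALYSIS ON ATTENTION BLOCK AND TRANSFORMER

Attention involves two nonlinear operations, and Lemma 1 applies to each.

**Lemma 3.** *The following hold, with the hypotheses required on the sample for every parameter.*

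*(a) If $|f|\le\alpha/2$ and $|h|\le\beta/2$, then $\|fh\|\le\beta\|f\|+\alpha\|h\|$.*

*(b) If $|v_j|\le\nu/2$ for $1\le j\le n$, then for any families $s_1,\dots,s_n$,*

$$\Big\|\sum_j\mathrm{softmax}(s)_j\,v_j\Big\|\le\sum_j\|v_j\|+\nu\sum_j\|s_j\|.$$

Now let the input $H_0=X$ be a matrix with one row for each of $n$ tokens. Block $l$ maps $H=H_{l-1}$ to $H_l$ by

$$U=H+\mathrm{softmax}\Big(\frac{HW_Q(HW_K)^T}{\sqrt{d_k}}\Big)HW_VW_O,\qquad H_l=U+W_2\,g(W_1U+b_1)+b_2,$$

where softmax acts on rows. Parameters and their bounds may depend on $l$. As in [A, Theorem 8], assume

$$\begin{gathered}
|W_Q|\le Q,\quad |W_K|\le K,\quad |W_V|\le V,\quad |W_O|\le O,\\
|W_i|\le\tfrac23Y_i,\quad |b_i|\le\tfrac23B_i\quad(i=1,2),\\
|HW_Q|\le Q'/2,\quad |HW_K|\le K'/2,\quad |HW_V|\le V'/2.
\end{gathered}\tag{2}$$

The output is $T=\langle w,H_L\rangle+b$, where $w$ and $b$ are fixed and the pairing is entrywise. This includes each coordinate of a readout $w^TH_L+b$.

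Let $J=\mathbf 1_{n\times n}$. Let $V^*$ be obtained from $V'$ by replacing each entry with the maximum of its column. Define

$$\begin{aligned}
S(Z)&=\big(ZQK'^T+Q'(ZK)^T\big)/\sqrt{d_k},\\
\mathcal M(Z)&=Z+Y_2\big(Y_1Z+B_1/\sqrt m\big)+B_2/\sqrt m,\\
\mathcal A^*(Z)&=Z+\big[JZV+S(Z)V^*\big]O.
\end{aligned}$$

The bound in [A] uses the same $\mathcal M$, with the attention operator

$$\mathcal A(Z)=Z+\Big[JZV+\frac{\mathbf 1_{n\times d_k}}{n\sqrt m}+JS(Z)V'\Big]O.$$

**Theorem 4.** *Under (2),*

$$\mathrm{Rad}(T)\le\big\langle|w|,\ \mathcal M_L\circ\mathcal A_L^*\circ\cdots\circ\mathcal M_1\circ\mathcal A_1^*(\|X\|)\big\rangle.$$

*If each $V'_l$ has identical rows, then $\mathcal A_l^*\le\mathcal A_l$ on nonnegative matrices, and the bound of [A, Theorem 8] follows.*

With identical rows, our bound saves both the additive term and the factor $J$ in front of $S$. The statement in [A] interchanges queries and keys in the scores. That convention replaces $S$ by $S^T$ in $\mathcal A^*$, and our proof covers both. We neither use nor assert the preliminary one-block Theorem 7 of [A], whose constants differ between the text and the appendix.

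The condition on $V'$ cannot simply be dropped.

**Proposition 1.** *For every $m$, there is a one-block, two-token class satisfying (2) with $\mathrm{Rad}(T)>0.23$, for which the bound computed with $\mathcal A$ is at most $3/(2\sqrt m)$. Hence the unrestricted form of [A, Theorem 8] fails at $m=100$.*

The reason is that one token's score changes the weight of every other token's value. The product $S(Z)V'$ pairs each score only with the value of the same token.

## 7 CONCLUSION

The comparison systems of [A] come from applying one seminorm to the equations that define a network. The triangle inequality handles affine maps, skip connections and time integrals. One contraction lemma handles activations, products and softmax averages. This removes the approximation theory from the Neural ODE bound and gives a corrected Transformer bound.

## REFERENCES

[A] Anonymous. A structural approach to path-norm-based generalization bounds for neural networks. Submission to ICLR, 2027.

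P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

W. E, C. Ma, and Q. Wang. Rademacher complexity and the generalization error of residual networks. *Communications in Mathematical Sciences*, 18(6):1755–1774, 2020.

W. E, C. Ma, and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation*, 2022. arXiv:1906.08039.

B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, second edition, 1993.

J. Hanson and M. Raginsky. Rademacher complexity of neural ODEs via Chen–Fliess series. arXiv:2401.16655, 2024.

J. Huang, M. Sun, and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

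M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z. Li, C. Ma, and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132, 2020.

P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. *AISTATS*, 2024.

F.-X. Vialard, R. Kwitt, S. Wei, and M. Niethammer. A shooting formulation of deep learning. arXiv:2006.10330, 2020.

O. Zatarain-Vera. A vector-contraction inequality for Rademacher complexities using $p$-stable variables. arXiv:1912.10136, 2019.

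## A PROOF

**Proof of Lemma 1.** Fix $i$, and write $u_\theta=f_\theta(x_i)$ and $Y_\theta=\sum_jc_j\eta_{ij}u_{\theta,j}$, with new independent signs $\eta_{ij}$. For any bounded real function $\theta\mapsto C_\theta$,

$$\begin{aligned}
2\,\mathbb E_{\varepsilon_i}\sup_\theta\big(C_\theta+\varepsilon_i\phi(u_\theta)\big)
&=\sup_{\theta,\theta'}\big(C_\theta+C_{\theta'}+\phi(u_\theta)-\phi(u_{\theta'})\big)\\
&\le\mathbb E_\eta\sup_{\theta,\theta'}\big(C_\theta+C_{\theta'}+|Y_\theta-Y_{\theta'}|\big)\\
&=2\,\mathbb E_\eta\sup_\theta(C_\theta+Y_\theta).
\end{aligned}$$

In the last step, exchanging $\theta$ and $\theta'$ removes the absolute value, and $-Y$ has the same law as $Y$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs and taking $C$ to be the sum of the other terms. We obtain

$$m\,\mathrm{Rad}(\phi(f))\le\mathbb E\sup_\theta\sum_{i,j}c_j\eta_{ij}f_{\theta,j}(x_i)\le m\sum_jc_j\,\mathrm{Rad}(f_j).\qquad\square$$

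**Proof of Lemma 2.** Let $f^0$ be $f$ with the zero function adjoined. The suprema of $L_\varepsilon g(f^0)$ and $-L_\varepsilon g(f^0)$ are nonnegative and have the same law. Bounding their maximum by their sum and applying Lemma 1 with $r=1$ gives

$$\|g(f)\|\le2\,\mathrm{Rad}(g(f^0))\le2\,\mathrm{Rad}(f^0)\le2\|f\|.$$

For $\mathrm{ReLU}(t)=(t+|t|)/2$, apply this to $|t|$ to get the constant $(1+2)/2$. $\square$

**Proof of Theorem 1.** By (1), $\|h_0\|\le F_0(R/\sqrt m)$. By (1) and Lemma 2,

$$\|h_k\|\le(A_k/\kappa)\,\kappa\|h_{k-1}\|+B_k/\sqrt m=F_k(\|h_{k-1}\|).$$

Each $F_k$ is monotone, so these inequalities compose. $\square$

**Proof of Theorem 2.** By (1) and Lemma 2, $\|y_{k+1}\|\le(|P_k|+A_k)\|y_k\|+B_k/\sqrt m$. Induct on $k$. $\square$

**Proof of Theorem 3.** We use Picard's theorem in the following form (Hairer et al., 1993, Chapter I). Let $G:[0,1]\times\mathbb R^n\to\mathbb R^n$ be continuous, and globally Lipschitz in its second variable uniformly in the first. Then the iterates $u^0=0$, $u^{k+1}(t)=a+\int_0^tG(s,u^k(s))\,ds$ converge on $[0,1]$ to the unique solution of $u'=G(t,u)$, $u(0)=a$.

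Let $y^k$ and $Z^k$ be these iterates for the two equations. We claim that $\|y^k(t)\|\le Z^k(t)$ for all $t$. This is trivial for $k=0$. If it holds for $k$, then moving the supremum inside the integral and using Lemma 2 and (1) gives

$$\|y^{k+1}(t)\|\le\|x\|+\int_0^t\big\|g(Wy^k+b)\big\|\,ds\le\|x\|+\int_0^t\Big(AZ^k+\frac B{\sqrt m}\Big)ds=Z^{k+1}(t).$$

The first integrand is measurable because it is a finite average of suprema of continuous functions.

For each fixed $\theta$ and $\varepsilon$, Picard's theorem gives

$$|L_\varepsilon y_\theta(1)|\le\liminf_k\,\sup_{\theta'}|L_\varepsilon y^k_{\theta'}(1)|.$$

Taking the supremum over $\theta$ and averaging over the $2^m$ sign vectors yields $\|y(1)\|\le\liminf_k\|y^k(1)\|\le Z(1)$. Finally, apply (1) to $w^Ty(1)$. $\square$

**Proof of Lemma 3.** Adjoin a sign $\sigma\in\{\pm1\}$ to the parameter, so that $\|f\|=\mathrm{Rad}(\sigma f)$. This sign can be absorbed into $h$ in (a) and into $v$ in (b), without changing the hypotheses. It therefore suffices to prove both inequalities with $\mathrm{Rad}$ in place of $\|\cdot\|$. We check the hypothesis of Lemma 1.

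(a) On $[-\alpha/2,\alpha/2]\times[-\beta/2,\beta/2]$,

$$|uv-u'v'|\le\tfrac12\big(\beta|u-u'|+\alpha|v-v'|\big)\le N\big(\beta(u-u'),\alpha(v-v')\big).$$

(b) The case $n=1$ is trivial, so let $n\ge2$. Put $p=\mathrm{softmax}(s)$ and $\phi(v,s)=\sum_jp_jv_j$ on the convex set $[-\nu/2,\nu/2]^n\times\mathbb R^n$. The derivative in a direction $(\dot v,\dot s)$ is

$$\dot\phi=\sum_jp_j\dot v_j+\mathrm{Cov}_p(v,\dot s).$$

By integration along segments, it suffices to show that $|\dot\phi|\le N(\dot v,\nu\dot s)$.

Relabel so that $a=|\dot v_1|\ge b=|\dot v_2|$ are the two largest of the $|\dot v_j|$. Choose $j\ne k$ with $\dot s_j$ maximal and $\dot s_k$ minimal, and put

$$c=\nu(\dot s_j-\dot s_k),\qquad t=\min(\tfrac14,\,1-p_1).$$

A vector with entries in an interval of length $\ell$ has $p$-variance at most $t\ell^2$. Indeed, its mean squared distance from the midpoint is at most $\ell^2/4$, and from its first entry at most $(1-p_1)\ell^2$. Cauchy–Schwarz now gives $|\mathrm{Cov}_p(v,\dot s)|\le tc$, as in Grüss's inequality. Since $p_1a+(1-p_1)b\le(1-t)a+tb$, we get

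$$|\dot\phi|\le(1-t)a+t(b+c)\le\tfrac34a+\tfrac14\max(a,b+c).$$

In the random sum defining $N(\dot v,\nu\dot s)$, let $Y$ be the sum of the three terms with coefficients $\dot v_2$, $\nu\dot s_j$ and $\nu\dot s_k$. With probability at least $1/4$ these terms have a common sign, and then $|Y|\ge b+c$. Averaging out the remaining signs other than $\eta_1$, Jensen's inequality gives

$$N(\dot v,\nu\dot s)\ge\mathbb E|\eta_1\dot v_1+Y|=\mathbb E\max(a,|Y|)\ge\tfrac34a+\tfrac14\max(a,b+c).\qquad\square$$

**Proof of Theorem 4.** Suppose that the input of a block satisfies $\|H\|\le Z$. By (1), its queries, keys and values have complexities at most $ZQ$, $ZK$ and $ZV$. Applying Lemma 3(a) to each term of each inner product bounds the complexity of the score matrix by $S=S(Z)$.

Put $\nu_c=\max_jV'_{jc}$. By Lemma 3(b), entry $(i,c)$ of the softmax matrix times the value matrix has complexity at most

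$$\sum_j(ZV)_{jc}+\nu_c\sum_jS_{ij}=(JZV+SV^*)_{ic}.$$

Hence $\|U\|\le\mathcal A^*(Z)$ by (1). Since $\frac23\cdot2\cdot\frac23\le1$, Lemma 2 and (1) give $\|H_l\|\le\mathcal M(\mathcal A^*(Z))$. Iterate from $Z=\|X\|$. A fixed additive constant does not change $\mathrm{Rad}$, so $\mathrm{Rad}(T)\le\langle|w|,\|H_L\|\rangle$. This proves the first claim.

If $V'$ has identical rows, then $(JSV')_{ic}=\nu_c\sum_{a,j}S_{aj}$. This dominates both $(SV^*)_{ic}$ and $(S^TV^*)_{ic}$, so $\mathcal A^*\le\mathcal A$ under either convention for the scores. All the operators are monotone, and the second claim follows. $\square$

**Proof of Proposition 1.** Take $n=2$, $d_k=1$ and feature dimension $m+1$. Let the $i$th sample have rows $e_{m+1}^T$ and $e_i^T$. Set $Y_1,Y_2,B_1,B_2$ to zero, so that $\mathcal M$ is the identity, and put

$$Q=K=e_1+\dots+e_m,\quad V=e_{m+1},\quad O=e_{m+1}^T,\quad Q'=K'=\binom02,\quad V'=\binom20.$$

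All weights within these bounds satisfy the last line of (2). Let $T$ be entry $(2,m+1)$ of $H_1$. Only the $(2,2)$ score can be nonzero, so the two conventions for the scores agree.

Given $\varepsilon$, choose $W_Q=-\sum_i\varepsilon_ie_i$, $W_K=K$, $W_V=V$ and $W_O=O$. The output on sample $i$ is

$$\frac1{1+e^{-\varepsilon_i}}=\frac12+\frac{\varepsilon_i}2\tanh\frac12.$$

Therefore $\mathrm{Rad}(T)\ge\frac12\tanh\frac12>0.23$.

On the other hand, $Z=\|X\|$ has rows $\rho\,e_{m+1}^T$ and $Q^T/m$, where $\rho=\|1\|\le1/\sqrt m$. Thus $ZQ=ZK=(0,1)^T$, which gives $S(Z)=\mathrm{diag}(0,4)$ and $S(Z)V'=0$. The printed bound is

$$\mathcal A(Z)_{2,m+1}=\rho+\frac1{2\sqrt m}\le\frac3{2\sqrt m}.\qquad\square$$
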